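# Semantic Acyclicity Under Sticky and Frontier-Guarded TGDs: Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A conjunctive query (CQ) is semantically acyclic under a set of tuple-generating dependencies (tgds) if some acyclic CQ has the same answers on every instance that satisfies them. For sticky sets of tgds, Barceló, Gottlob and Pieris placed the problem of recognizing such queries between ExpTime and NExpTime, and asked whether an acyclic reformulation of polynomial size always exists. We show that it does, and hence that the problem is ExpTime-complete. We also extend their 2ExpTime-completeness theorem from guarded tgds to frontier-guarded tgds with arbitrary heads, whose chase does not preserve acyclicity. Both results hold for generalized hypertree width at most $k$, with $k$ part of the input. Finally, we show that, unless P = NP, semantically acyclic CQs cannot be evaluated in polynomial time when the constraints are part of the input. This holds for sticky and for non-recursive tgds of unbounded arity, and for frontier-guarded tgds and equality-generating dependencies (egds) over a fixed schema.

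## 1. Introduction

Evaluating a CQ is NP-complete in general, but takes linear time if the query is acyclic [15]. An optimizer therefore has good reason to look for an acyclic reformulation. Integrity constraints help in this search, since the new query has to agree with the old one only on legal databases.

**Example 1.** The query
$$\mathrm{Likes}(x,c)\wedge \mathrm{Wears}(x,s)\wedge \mathrm{Stock}(c,s),$$
with answer variable $x$, returns the customers for whom a shop has a shirt of suitable colour and size. It is cyclic. Suppose that every available colour comes in every available size:
$$\mathrm{Stock}(c,u),\mathrm{Stock}(v,s)\to \mathrm{Stock}(c,s).$$
Then the last atom of the query can be replaced by its two projections $\mathrm{Stock}(c,u)$ and $\mathrm{Stock}(v,s)$, and the result is acyclic. ∎

Throughout, *width* means generalized hypertree width, so the acyclic CQs are those of width at most one. For a class $\mathbb C$ of finite sets of tgds, we study the following problem.

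> PROBLEM: $\mathsf{SemW}(\mathbb C)$
>
> INPUT: A CQ $q$, a set $\Sigma\in\mathbb C$, and an integer $k\ge1$.
>
> QUESTION: Is $q$ equivalent under $\Sigma$ to a CQ of width at most $k$?

Its restriction to $k=1$ is the semantic acyclicity problem $\mathsf{SemAc}(\mathbb C)$.

**What is known.** Barceló, Gottlob and Pieris [7] proved that $\mathsf{SemAc}$ is undecidable for full tgds, 2ExpTime-complete for guarded tgds, and NExpTime-complete for non-recursive sets. For sticky sets they obtained ExpTime-hardness and membership in NExpTime [7, Theorem 20]. The journal version, with Figueira [6], extends the theory to every fixed width. Both abstracts summarize the complexity as that of CQ containment, but we know of no proof, there or elsewhere, that closes the gap for sticky sets.

Barceló, Dalmau, Feier, Lutz and Pieris [5] proved 2ExpTime-completeness of the analogous problem for treewidth. They cover guarded tgds, and frontier-guarded tgds with boundedly many head atoms, when $k$ is fixed and large enough (at least the arity minus one). Carmeli, Lutz and Przybyłko [10] recently studied linear-time evaluation under tgds in data complexity.

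We address three questions.

*Stickiness:* What is the complexity of semantic acyclicity under sticky sets, and do reformulations of polynomial size suffice? This is posed in [7, Section 5.2].

*Cyclic heads:* The upper bound for guarded tgds in [7] uses the fact that the chase preserves acyclicity. That argument works for single-atom heads, even for frontier-guarded tgds. It fails for the guarded tgd
$$P(x)\to\exists y\,\exists z\ E(x,y),E(y,z),E(z,x).$$
What happens for frontier-guarded tgds with arbitrary heads?

*Evaluation:* Semantically acyclic CQs can be evaluated in polynomial time under guarded tgds [7]. Is this also true for non-recursive sets, sticky sets and egds? This is posed in [7, Section 9].

**Contributions.** The arity of the schema is unbounded unless stated otherwise.

*Results for sticky sets:* Suppose that $q$ has $m$ atoms and $n\ge1$ variables, and that the heads of the sticky set $\Sigma$ have at most $\ell$ atoms. If $q$ has a reformulation of width at most $k$, then it has one with at most $n(m+(\ell+1)n)$ atoms (Theorem 6). The bound in [7] is exponential in the arity. For single-atom heads ours is quadratic and independent of $\Sigma$, and quadratic growth is unavoidable (Proposition 8). It follows that $\mathsf{SemAc}$ and $\mathsf{SemW}$ are ExpTime-complete (Theorem 5).

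*Results for frontier-guarded tgds:* Both problems are 2ExpTime-complete, with no restriction on the heads or on $k$ (Theorem 9).

*Results for evaluation:* For each of the three classes in the last question, and for frontier-guarded tgds, evaluation is in polynomial time if and only if P = NP (Theorem 14). Under sticky sets, the dependence on the query and the constraints drops from double to single exponential (Corollary 13).

**Finite vs. infinite databases.** As in [7], equivalence refers to all instances. Containment is finitely controllable for sticky sets [12] and frontier-guarded tgds [4], so restricting to finite databases does not change $\mathsf{SemW}$ for these classes.

**Organization.** Section 2 fixes notation. Sections 3 and 4 treat stickiness and frontier-guardedness, and Section 5 treats evaluation. Section 6 gives extensions and Section 7 concludes. One auxiliary lemma is proved in the appendix.

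## 2. Preliminaries

**Instances and queries.** A *term* is a constant or a variable. We do not distinguish labeled nulls from variables. An *instance* $I$ is a countable set of atoms, and $\mathrm{var}(I)$ is its set of variables. A CQ $q(\bar x)$ is a finite nonempty instance with a tuple $\bar x$ of distinct answer variables from $\mathrm{var}(q)$. All homomorphisms and substitutions fix the constants. A set of variables is *guarded in $I$* if it is empty or contained in the variables of one atom of $I$.

**Tgds and the chase.** A tgd has the form $\varphi\to\exists\bar z\,\psi$. Its *body* $\varphi$ and *head* $\psi$ are finite nonempty sets of atoms, possibly with constants. Its *frontier* is $\mathrm{var}(\varphi)\cap\mathrm{var}(\psi)$, and it is *full* if $\bar z$ is empty. A set of tgds is *non-recursive* if the graph with edges from body predicates to head predicates has no directed cycle. An egd has the form $\varphi\to y=z$.

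A *chase step* $(\tau,\mu)$ maps the body of $\tau$ into the current instance and the existential variables to distinct fresh variables, which it *creates*. It adds the image of the head. We write $\mathrm{chase}(I,\Sigma)$ for the result of a fixed fair sequence of steps.

We write $q\subseteq_\Sigma p$ if every answer to $q$ is an answer to $p$ on every model of $\Sigma$, and $q\equiv_\Sigma p$ if containment holds in both directions. The following is standard; see [7, 8].

**Lemma 1.** *The instance $\mathrm{chase}(I,\Sigma)$ satisfies $\Sigma$, and every homomorphism from $I$ to a model of $\Sigma$ extends to it. Hence $q(\bar x)\subseteq_\Sigma p(\bar x)$ iff some homomorphism from $p$ to $\mathrm{chase}(q,\Sigma)$ fixes $\bar x$.*

**Classes of tgds.**

*Frontier-guardedness* [1]: A tgd is *frontier-guarded* if some body atom, its *guard*, contains the frontier. It is *guarded* if some body atom contains all body variables. The corresponding classes of sets are $\mathbb{FG}$ and $\mathbb G$.

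*Stickiness* [9]: Assume that distinct tgds of $\Sigma$ have distinct variables. The *marked* variables and the *loose* sets of positions are the least families closed under two rules.

- A set of positions of a predicate $R$ is loose if it is empty, or if some body atom over $R$ has marked variables at all these positions.
- A body variable $v$ of $\tau$ is marked if, for some head atom $\alpha$ of $\tau$, the set of positions of $v$ in $\alpha$ is loose.

The empty set accounts for the initial marking of variables that are missing from a head atom. Subsets of loose sets are loose. The set $\Sigma$ is *sticky* if no marked variable occurs twice in a body. The class of sticky sets is $\mathbb S$.

**Proposition 2.** *CQ containment under sticky sets is in ExpTime ([9]; see [7, Proposition 4]). The problem $\mathsf{SemAc}(\mathbb S)$ is ExpTime-hard, and $\mathsf{SemAc}(\mathbb G)$ is 2ExpTime-hard [7, Theorems 20 and 11].*

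**Width.** A *$k$-decomposition* of a finite instance $p$ is a tree labeled by subsets of $\mathrm{var}(p)$, called *bags*, such that:

1. the variables of each atom lie in one bag;
2. the bags containing any given variable form a connected subtree; and
3. each bag is *covered* by at most $k$ atoms of $p$, that is, contained in the union of their variables.

If such a tree exists, $p$ has *width at most $k$*. Width at most one is equivalent to having a join tree [13].

**Lemma 3.** *Given a $k$-decomposition of $p$, replace a variable by a constant, or identify two variables that lie in equal or adjacent bags. This yields a $k$-decomposition of the resulting instance on the same tree.*

*Proof.* Delete or identify the variables in the bags accordingly. The union of two intersecting or adjacent subtrees is connected. The images of the atoms that covered a bag cover the new bag. ∎

For a set $A$ of atoms and a set $Z$ of variables, the *projection* $A|_Z$ replaces every occurrence of a variable outside $Z$ by its own fresh variable. It maps homomorphically to $A$, fixing $Z$. The next lemma is a variant of the join-tree compression in [8] and [7, Lemma 9].

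**Lemma 4.** *Fix a $k$-decomposition of $p$, and let $Z\subseteq\mathrm{var}(p)$. There are sets $Z_1,\dots,Z_r$ with $r\le\max(1,|Z|)$, each the intersection of $Z$ with a bag, and sets $G_i\subseteq p$ of at most $\min(k,|Z|)$ atoms covering $Z_i$, with the following properties.*

(a) *For each $\alpha\in p$, the set $\mathrm{var}(\alpha)\cap Z$ is contained in some $Z_i$.*

(b) *Let $s$ be a finite instance in which each variable outside $Z$ occurs only once. If the $Z$-variables of each atom of $s$ lie in some $Z_i$, and each $Z_i$ is covered by at most $k$ atoms of $s$, then $s$ has width at most $k$.*

(c) *For each $A\subseteq p$, the instance $(A\cup G_1\cup\dots\cup G_r)|_Z$ has width at most $k$ and at most $|A|+|Z|^2$ atoms.*

*Proof.* Intersect all bags with $Z$. While some bag is contained in a neighbouring one, contract the edge between them and keep the larger bag. Root the resulting tree. If it has more than one node, every node is the topmost node of some variable, so there are at most $|Z|$ nodes. Let the $Z_i$ be its bags, and let $G_i$ be a minimal subset of the original cover that still covers $Z_i$. This gives (a).

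For (b), attach for each $\alpha\in s$ a leaf with bag $\mathrm{var}(\alpha)$ to a suitable $Z_i$. Item (c) follows from (a) and (b). ∎

## 3. Stickiness

This section proves the following.

**Theorem 5.** *$\mathsf{SemW}(\mathbb S)$ and $\mathsf{SemAc}(\mathbb S)$ are ExpTime-complete.*

The upper bound comes from a small query property.

**Theorem 6.** *Let $\Sigma$ be sticky, with at most $\ell$ atoms in each head, and let $q$ have $m$ atoms and $n\ge1$ variables. If $q$ is equivalent under $\Sigma$ to a CQ of width at most $k$, then it is equivalent to one that has at most*
$$n\,\bigl(m+(\ell+1)\,n\bigr)$$
*atoms and uses only predicates and constants of $q$ and $\Sigma$.*

The proof in [7] extracts a reformulation from a disjunct of a rewriting of $q$, and such disjuncts can be exponentially large [7, Example 3]. We use stickiness twice, once for each containment. The first use shows that only $n$ variables of a reformulation matter, although exponentially many atoms may constrain them. The second shows that, within one bag, all these atoms follow from a few projected atoms. Example 1 is a small case of the construction.

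### 3.1 Anchored Atoms

Calì, Gottlob and Pieris [9] showed that, under stickiness, a term used in a join survives in every atom derived from that join. We need a version of their observation for atoms in which some positions are ignored.

**Definition 1 (Anchored atom).** Let $Y$ be a set of variables. A term is *$Y$-fixed* if it is a constant or belongs to $Y$. An atom is *$Y$-anchored* if the positions of its other terms form a loose set. Given a map $e$ on $Y$, an *$e$-copy* of $R(t_1,\dots,t_a)$ is an atom $R(u_1,\dots,u_a)$ with $u_j=e(t_j)$ whenever $t_j$ is $Y$-fixed. ∎

For a set $Y$ of variables of a chase, let $\mathrm{birth}(Y)$ consist of all head atoms of the steps that create a variable of $Y$. It has at most $\ell\,|Y|$ atoms.

**Lemma 7.** *Let $\Sigma$ be sticky, $J=\mathrm{chase}(I,\Sigma)$ and $Y\subseteq\mathrm{var}(J)$. Let $M$ be a nonempty model of $\Sigma$.*

(a) *Let $e$ map $Y$ to terms of $M$. If every atom of $I\cup\mathrm{birth}(Y)$ has an $e$-copy in $M$, then so does every $Y$-anchored atom of $J$.*

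(b) *Let $e$ map $Y\cap\mathrm{var}(I)$ to terms of $M$. If every $Y$-anchored atom of $I$ has an $e$-copy in $M$, then $e$ extends to $Y$ so that every $Y$-anchored atom of $J$ has one.*

*Proof.* Both parts are inductions along the chase. Consider a step $(\tau,\mu)$ and a head atom $\alpha$ of $\tau$ such that $\mu(\alpha)$ is $Y$-anchored.

Let $v$ be a body variable for which $\mu(v)$ is not $Y$-fixed. The positions of $v$ in $\alpha$ form a subset of a loose set, so $v$ is marked. This has two consequences. First, every such $v$ occurs only once in the body. Second, $\mu(\beta)$ is $Y$-anchored for every body atom $\beta$, because its non-fixed terms occupy positions at which $\beta$ has marked variables.

By induction, each $\mu(\beta)$ has an $e$-copy $\beta^*\in M$. For a body variable $v$, put $\mu^*(v)=e(\mu(v))$ if $\mu(v)$ is $Y$-fixed. Otherwise, let $\mu^*(v)$ be the term of $\beta^*$ at the unique occurrence of $v$. Then $\mu^*(\beta)=\beta^*$ for all body atoms $\beta$. Since $M$ satisfies $\tau$, we can extend $\mu^*$ to the existential variables so that it maps the head into $M$.

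For (a), if the step creates a variable of $Y$, then $\mu(\alpha)\in\mathrm{birth}(Y)$ has an $e$-copy by hypothesis. Otherwise every $Y$-fixed term of $\mu(\alpha)$ comes from a constant or a body variable, and $\mu^*(\alpha)$ is an $e$-copy.

For (b), put $e(\mu(z))=\mu^*(z)$ for each existential variable $z$ with $\mu(z)\in Y$. Then $\mu^*$ provides $e$-copies of all head atoms of the step. At a step with no $Y$-anchored head atom, define $e$ arbitrarily on the variables of $Y$ that the step creates. ∎

### 3.2 The Small Query Property

*Proof of Theorem 6.* Among the CQs of width at most $k$ that are equivalent to $q(\bar x)$, choose $p(\bar x)$ with the fewest variables, and fix a $k$-decomposition of it. Put $C=\mathrm{chase}(q,\Sigma)$ and $J=\mathrm{chase}(p,\Sigma)$. Lemma 1 gives homomorphisms
$$h:p\to C\qquad\text{and}\qquad g:q\to J$$
that fix $\bar x$.

**The map $h$ sends variables to variables and is injective on each bag.** Suppose not. Then there is a variable $u\notin\bar x$ with $h(u)=h(t)$, where $t$ is a constant or another variable sharing a bag with $u$. Replacing $u$ by $t$ gives a CQ $p_0$, which has width at most $k$ by Lemma 3. There are homomorphisms $p\to p_0\to C$ fixing $\bar x$, so $q\subseteq_\Sigma p_0\subseteq_\Sigma p\subseteq_\Sigma q$. This contradicts the choice of $p$.

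**Construction.** Let $Y=\mathrm{var}(g(q))$ and $Z=Y\cap\mathrm{var}(p)$. Then $\bar x\subseteq Z$ and $|Z|\le n$. Take $Z_i$ and $G_i$, for $1\le i\le r$, from Lemma 4. Put $W_i=h(Z_i)$, and let $e_i:W_i\to Z_i$ be the inverse of $h$ on $Z_i$. Define
$$B_i=q\cup h(G_i)\cup\mathrm{birth}(W_i),\qquad p_i=e_i\bigl(B_i|_{W_i}\bigr),\qquad p^*=p_1\cup\dots\cup p_r.$$
Birth atoms are taken in $C$, so $B_i\subseteq C$. The fresh variables of the projections lie outside $Z$, are distinct for distinct $i$, and are left unchanged by $e_i$.

We have $r\le n$ and $|B_i|\le m+n+\ell n$, which gives the required size. The atoms of $p_i$ obtained from $h(G_i)$ cover $Z_i$, and no variable of $Z\setminus Z_i$ occurs in $p_i$. Hence $p^*(\bar x)$ is a CQ that contains all of $Z$, and it has width at most $k$ by Lemma 4(b).

**Proof that $q\subseteq_\Sigma p^*$.** Map $Z$ by $h$, and map each fresh variable to the variable that it replaced. This sends each $p_i$ into $B_i\subseteq C$ and fixes $\bar x$.

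**Proof that $p^*\subseteq_\Sigma q$.** Let $M=\mathrm{chase}(p^*,\Sigma)$, and let $e$ be the identity on $Z$. We first show that every $Y$-anchored atom $\alpha\in p$ has an $e$-copy in $M$.

Choose $i$ with $\mathrm{var}(\alpha)\cap Z\subseteq Z_i$. The map $h$ sends the $Y$-fixed terms of $\alpha$ to $W_i$-fixed terms, so $h(\alpha)$ is a $W_i$-anchored atom of $C$. By construction, every atom of $q\cup\mathrm{birth}(W_i)$ has an $e_i$-copy in $p_i\subseteq M$. Lemma 7(a), applied to $C$ and $W_i$, yields an $e_i$-copy of $h(\alpha)$ in $M$. Wherever $\alpha$ has a $Y$-fixed term $t$, this copy has $e_i(h(t))=t$. It is therefore an $e$-copy of $\alpha$.

Now Lemma 7(b), applied to $J$ and $Y$, extends $e$ to $Y$. All terms of $g(q)$ are $Y$-fixed. So each atom of $g(q)$ is $Y$-anchored, and its only $e$-copy is its image under $e$. Thus $e\circ g$ maps $q$ into $M$ and fixes $\bar x$. ∎

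*Proof of Theorem 5.* A CQ without variables is acyclic. For any other input, enumerate, up to renaming, the CQs allowed by Theorem 6. They have polynomial size, so there are exponentially many.

For each candidate, search for a $k$-decomposition. Polynomially many nodes suffice, by the contraction used in Lemma 4. Then test both containments with $q$, using Proposition 2. The whole procedure takes exponential time. The lower bound is in Proposition 2. ∎

### 3.3 Optimality of the Bound

For single-atom heads, Theorem 6 gives $O((m+n)^2)$ atoms. When the arity is unbounded, this order cannot be improved.

**Proposition 8.** *For every $t\ge1$ there are a Boolean CQ $q$ with $2t$ atoms and $t+1$ variables, and a sticky set $\Sigma$ of full tgds with single-atom heads, such that $q$ is semantically acyclic under $\Sigma$ and every equivalent acyclic CQ has at least $t^2$ atoms.*

*Proof.* Let $i$ and $j$ range over $1,\dots,t$. The query $q$ consists of the atoms $S_i(y,x_i)$ and $R_j(x_1,\dots,x_t)$. The set $\Sigma$ consists of the tgds
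$$R_j(x_1,\dots,x_t)\to P_{ji}(x_i),\qquad P_{j1}(x_1),\dots,P_{jt}(x_t)\to R_j(x_1,\dots,x_t).$$
No body repeats a variable, so $\Sigma$ is sticky. The atoms $S_i(y,x_i)$ and $P_{ji}(x_i)$ form an acyclic CQ equivalent to $q$.

Let $p$ be any equivalent acyclic CQ, with homomorphisms $h$ and $g$ as above. No head mentions $S_i$. Hence $S_i(g(y),g(x_i))\in p$, and $h\circ g$ fixes $y$ and every $x_i$.

Suppose that an atom of $p$ contains $g(x_i)$ and $g(x_{i'})$, with $i\ne i'$. These two variables and $g(y)$ then occur together pairwise. Pairwise intersecting subtrees of a tree have a common node, so by acyclicity one atom contains all three. Its image under $h$ contains $y$, $x_i$ and $x_{i'}$. But $\mathrm{chase}(q,\Sigma)$ has no such atom.

So each atom of $p$ contains at most one $g(x_i)$. On the other hand, $R_j(g(x_1),\dots,g(x_t))$ belongs to $\mathrm{chase}(p,\Sigma)$. By the form of $\Sigma$, each $g(x_i)$ must occur in an atom of $p$ over one of $R_j,P_{j1},\dots,P_{jt}$. This gives a different atom for each pair $(i,j)$. ∎

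## 4. Frontier-Guardedness

CQ containment under frontier-guarded tgds is 2ExpTime-complete [2]. We show that semantic width has the same complexity.

**Theorem 9.** *$\mathsf{SemW}(\mathbb{FG})$ and $\mathsf{SemAc}(\mathbb{FG})$ are 2ExpTime-complete.*

Here we reduce to containment without bounding the size of a reformulation. We build tgds that simulate $\Sigma$ on a copy of the schema, but fire only when a small query of width at most $k$ certifies the step. The certificates of a derivation can then be glued into a reformulation.

### 4.1 Blocks and Splits

We use the familiar tree structure of the frontier-guarded chase [1, 2] in the following form. Consider a chase of $I$, and call the variables outside $I$ *new*. We group atoms into *blocks*, each with a set of variables as its *root*.

- Each atom of $I$ is a block, whose root is its set of variables.
- A step whose frontier image has no new variable *opens* a block, whose root is the set of variables in that image.
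- A step whose frontier image has a new variable *extends* the block containing that variable.

In the last two cases, all head atoms of the step are put into the block. An atom without new variables may belong to several blocks.

**Lemma 10.** *For frontier-guarded tgds, blocks are well defined, and the following hold at every stage of the chase.*

(a) *Each new variable occurs in exactly one block.*

(b) *The variables of $I$ that occur in a block belong to its root, and the root is guarded in $I$.*

(c) *A step that maps its guard into a block $B$ either extends $B$ or opens a block whose root is contained in that of $B$.*

*Proof.* Use induction on the steps. The image of the guard lies in some block $B$ and contains the frontier image. If the frontier image has new variables, then by (a) they occur only in $B$, so the step extends $B$. Otherwise, by (b), its variables lie in the root of $B$. In both cases (a) and (b) are preserved. ∎

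Let $\varphi$ be a set of atoms and $V\subseteq\mathrm{var}(\varphi)$. Link two atoms when they share a variable of $V$. The connected components are the *$V$-pieces* of $\varphi$, and the *boundary* of a piece $P$ is $\partial P=\mathrm{var}(P)\setminus V$. By Lemma 10(a), a homomorphism into the chase that sends $V$ to new variables sends each $V$-piece into a single block.

Fix an input $(q(\bar x),\Sigma,k)$ with $\Sigma\in\mathbb{FG}$. Let $w$ be the total size of $q$ and $\Sigma$, and let $\sigma$ be their signature, including constants. The next notion is in the tradition of squid decompositions [8], treeification [3], and the approximations of [5].

**Definition 2 (Split).** Let $\varphi$ be $q$ or a body from $\Sigma$. A *split* of $\varphi$ is a triple $S=(\theta,V,s)$ such that:

1. $\theta$ maps $\mathrm{var}(\varphi)$ to variables of $\varphi$ and constants of $\sigma$, and $V\subseteq\mathrm{var}(\theta\varphi)$;
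2. $s$ is a set of at most $w+w^2$ atoms over $\sigma$, has width at most $k$, and contains no variable of $V$; and
3. the boundary of each $V$-piece of $\theta\varphi$ is guarded in $s$.

For $\varphi=q$ we also require that $\theta$ fixes $\bar x$ and that $V$ avoids $\bar x$. ∎

Introduce a fresh predicate $R'$ for each predicate $R$ of $\sigma$, and a fresh unary predicate $N$. Write $A'$ for the result of priming all predicates in $A$, and $N(V)$ for $\{N(v):v\in V\}$. A split $S$ defines the set of atoms
$$\varphi^S=(\theta\varphi)'\cup N(V)\cup s.$$

Let $\Gamma$ contain the *copy tgds* $R(\bar y)\to R'(\bar y)$. In addition, for each tgd $\varphi\to\exists\bar z\,\psi$ of $\Sigma$ and each split $S$ of $\varphi$, let it contain
$$\varphi^S\ \to\ \exists\bar z\ (\theta\psi)',\,N(\bar z).\tag{1}$$
The variables of $s$ outside $\theta\varphi$ are fresh and are considered up to renaming. The tgd (1) is frontier-guarded: its guard is the primed $\theta$-image of the original guard.

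### 4.2 Reduction to Containment

**Proposition 11.** *The CQ $q$ is equivalent under $\Sigma$ to a CQ of width at most $k$ iff $q(\bar x)\subseteq_{\Sigma\cup\Gamma}q^S(\bar x)$ for some split $S$ of $q$.*

*Proof.* Put $C=\mathrm{chase}(q,\Sigma)$ and $J=\mathrm{chase}(C,\Gamma)$. The heads of $\Gamma$ use only fresh predicates, so the $\sigma$-atoms of $J$ are those of $C$, and $J$ satisfies $\Sigma\cup\Gamma$. Applying Lemma 1 twice, we see that the stated containment holds iff $q^S$ maps into $J$ with $\bar x$ fixed.

$(\Rightarrow)$ Let $p\equiv_\Sigma q$ have width at most $k$. Let $h:p\to C$ and $g:q\to\mathrm{chase}(p,\Sigma)$ fix $\bar x$.

**From homomorphisms to splits.** Let $\mu$ map a body $\varphi$ into $\mathrm{chase}(p,\Sigma)$, or let $(\varphi,\mu)=(q,g)$. If a variable has a constant image, let $\theta$ send it to that constant. Let $\theta$ send every other variable to a representative of the variables with the same image, preferring answer variables. Thus $\mu\circ\theta=\mu$, and $\mu$ is injective on $\mathrm{var}(\theta\varphi)$.

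Let $V$ consist of the variables of $\theta\varphi$ with a new image, and let $Z\subseteq\mathrm{var}(p)$ be the image of the others. For each $V$-piece $P$, Lemma 10 shows that $\mu(\partial P)$ is guarded in $p$. Choose an atom of $p$ containing it, and let $A$ be the set of these at most $w$ atoms. Apply Lemma 4(c) to $A$ and $Z$, rename $Z$ by $\mu^{-1}$, and call the result $s$. Then $(\theta,V,s)$ is a split of $\varphi$. Moreover, $\mu$ extends to the fresh variables of $s$ so that $\mu(s)\subseteq p$.

**Simulating the chase of $p$.** We extend $h$ along this chase, maintaining two conditions: $h(\alpha)'\in J$ for every atom $\alpha$, and $N(h(y))\in J$ for every new variable $y$. They hold initially because of the copy tgds.

At a step $(\tau,\mu)$, take the split $S$ just constructed for the body $\varphi$ of $\tau$. Then $h\circ\mu$ maps $\varphi^S$ into $J$. Since $J$ satisfies (1), it provides values for $\bar z$. Let $h$ send the variables created by the step to these values. This preserves both conditions.

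Finally, for the split $S$ obtained from $g$, the map $h\circ g$ sends $q^S$ into $J$ and fixes $\bar x$.

$(\Leftarrow)$ Consider the blocks opened during the chase of $C$ under $\Gamma$. For such a block $B$ with root $X$, let $B^-$ be obtained by deleting the $N$-atoms and dropping the primes. A *support* of $B$ consists of a finite $\sigma$-instance $p$ of width at most $k$, in which $X$ is guarded, and homomorphisms
$$\pi:p\to C,\qquad\lambda:B^-\to\mathrm{chase}(p,\Sigma)$$
that fix $X$. We will show that at every finite stage each of these blocks has a support. The following construction is the main step.

**Gluing.** Let $S=(\theta,V,s)$ be a split of $\varphi$, and let $\nu$ map $\varphi^S$ into a stage at which all opened blocks have supports. The predicate $N$ holds only of new variables. So, for each $V$-piece $P$ of $\theta\varphi$, the set $\nu(P')$ lies in an opened block $B_P$. Let $X_P$ be its root and $(p_P,\pi_P,\lambda_P)$ a support. Each $v\in\partial P$ occurs in $s$, so $\nu(v)$ is a term of $C$. By Lemma 10(b), it is a constant or belongs to $X_P$.

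Take $s$ together with one copy of $p_P$ for each piece $P$, all with disjoint variables. For each $P$, add an edge between a bag of $s$ containing $\partial P$ and a bag of $p_P$ containing $X_P$. This gives a $k$-decomposition of the union. The maps $\nu$ and $\pi_P$ together send the union to $C$.

Now, for every $P$ and every $v\in\partial P$, identify $v$ with the copy of $\nu(v)$ in $p_P$, or with $\nu(v)$ itself if it is a constant. Identified terms have the same image in $C$. Hence no two constants are identified, and the quotient $p$ inherits a homomorphism $\pi:p\to C$. By Lemma 3, $p$ has width at most $k$.

By Lemma 1, the quotient map from $p_P$ to $p$ extends to a homomorphism
$$\iota_P:\mathrm{chase}(p_P,\Sigma)\to\mathrm{chase}(p,\Sigma).$$
On each piece $P$, put $\rho=\iota_P\circ\lambda_P\circ\nu$. Distinct pieces share only boundary variables, and each of these maps sends a boundary variable $v$ to the class of $v$ in $p$. Thus $\rho$ is a well-defined homomorphism from $\theta\varphi$ to $\mathrm{chase}(p,\Sigma)$. Furthermore,
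$$\pi(\iota_P(u))=u\ \ (u\in X_P),\qquad \pi(\rho(v))=\nu(v)\ \ (v\in\partial P).\tag{2}$$

**Every opened block has a support.** Use induction on the steps. A copy tgd opens a block $\{R'(\bar t)\}$, which is supported by $\{R(\bar t)\}$.

Consider a step that applies (1) with assignment $\nu$, and perform the gluing for its body. Since $\mathrm{chase}(p,\Sigma)$ satisfies $\Sigma$, the map $\rho$ extends to $\bar z$ so that $\rho(\theta\psi)\subseteq\mathrm{chase}(p,\Sigma)$.

Let $P$ be the piece containing the guard. The maps $\rho$ and $\iota_P\circ\lambda_P\circ\nu$ agree on the frontier. We may therefore extend $\iota_P\circ\lambda_P$ by $\nu(z)\mapsto\rho(z)$, for $z\in\bar z$, to obtain a homomorphism
$$\lambda:B_P^-\cup\nu(\theta\psi)\to\mathrm{chase}(p,\Sigma).$$
By (2), $\iota_P$ sends $X_P$ to distinct variables, and their set is guarded in $p$. Rename variables so that $\iota_P$ fixes $X_P$. Then $\pi$ and $\lambda$ also fix $X_P$.

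By Lemma 10(c), the step either extends $B_P$ or opens a block whose root is contained in $X_P$. In both cases $(p,\pi,\lambda)$ supports that block. All other blocks are unchanged.

**The reformulation.** Suppose that $\nu$ maps $q^S$ into $J$ and fixes $\bar x$. Its image lies in a finite stage, so gluing applies. Every answer variable belongs to a boundary, and (2) gives $\pi(\rho(\bar x))=\bar x$. Hence $\rho(\bar x)$ is a tuple of distinct variables of $p$, which we rename to $\bar x$. The homomorphisms $\pi:p\to C$ and $\rho\circ\theta:q\to\mathrm{chase}(p,\Sigma)$ now show that $p(\bar x)\equiv_\Sigma q(\bar x)$. ∎

### 4.3 Complexity

The set $\Gamma$ is exponentially large, so the general bound for containment would give triple-exponential time. However, each of its tgds is small. The appendix derives the following finer bound by standard techniques.

**Lemma 12.** *Let $\Delta$ be a set of $d$ frontier-guarded tgds, and let $q_1,q_2$ be CQs. Suppose that each tgd and each query has size at most $b$. Then $q_1\subseteq_\Delta q_2$ can be decided in time $2^{(d+2)^{\mathrm{poly}(b)}}$.*

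*Proof of Theorem 9.* Splits have size polynomial in $w$, so they can all be listed in exponential time. Thus $\Sigma\cup\Gamma$ consists of $2^{\mathrm{poly}(w)}$ tgds of size $\mathrm{poly}(w)$. Proposition 11 requires exponentially many containment tests, and by Lemma 12 each takes double-exponential time. Hardness follows from Proposition 2, since $\mathbb G\subseteq\mathbb{FG}$. ∎

## 5. Evaluation of Semantically Acyclic Queries

The problem $\mathsf{SemAcEval}(\mathbb C)$ of [7] receives $\Sigma\in\mathbb C$, a CQ $q$, a finite database $D$ and a tuple $\bar t$, and asks whether $\bar t$ is an answer to $q$ on $D$. It is promised that $D$ satisfies $\Sigma$ and that $q$ is semantically acyclic under $\Sigma$. An algorithm must be correct whenever the promise holds.

For sticky sets, the algorithm of [7, Proposition 24] is double-exponential in the total size $w$ of $q$ and $\Sigma$. The proof of Theorem 5 finds an acyclic reformulation of polynomial size in single-exponential time. Evaluating it with Yannakakis's algorithm [15] gives the following.

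**Corollary 13.** *$\mathsf{SemAcEval}(\mathbb S)$ can be solved in time $2^{\mathrm{poly}(w)}+\mathrm{poly}(w)\cdot|D|$.*

The dependence on $w$ cannot be made polynomial unless P = NP.

**Theorem 14.** *$\mathsf{SemAcEval}(\mathbb C)$ can be solved in polynomial time iff P = NP, where $\mathbb C$ is any of the following: sticky sets, non-recursive sets, sets of frontier-guarded tgds, or sets of egds. This remains true when $\Sigma$ is restricted to any one of these forms:*

(a) *a single full tgd that is sticky and non-recursive, with unbounded arity;*

(b) *a single full frontier-guarded tgd over a fixed schema;*

(c) *a single egd over a fixed schema.*

*Proof.* CQ evaluation is in NP, which gives one direction. For the other, consider this promise problem: given graphs $H_0$ and $H_1$, exactly one of which is 3-colourable, decide which one.

A polynomial-time algorithm for it implies P = NP, by the argument of Even, Selman and Yacobi [11]. Clock the algorithm so that it answers on every input. Given a propositional formula, set its first variable to 0 and to 1, and reduce the two resulting formulas to graphs $H_0$ and $H_1$. Keep the value selected by the algorithm, and continue with the next variable. A satisfiable formula stays satisfiable: either both choices are good, or the promise holds. Checking the final assignment decides satisfiability.

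We reduce this promise problem to evaluation. Assume that both graphs are nonempty and have no isolated vertices. View $H_0(\bar u)$ and $H_1(\bar v)$ as sets of $E$-atoms on disjoint variables, with each edge in both directions. Let
$$K=\{E(c_i,c_j):1\le i,j\le3,\ i\ne j\}\cup\{T(c_1,c_2,c_3)\},$$
where the $c_i$ are further variables. The $T$-atom makes $K$ acyclic. Let $q$ be the Boolean CQ $H_1\cup K$, and let $D$ be a copy of $K$ over three constants. Then $q$ holds in $D$ iff $H_1$ is 3-colourable.

Let $u$ be a variable of $H_0$. In the three cases, the only constraint is:

(a) $H_0(\bar u),H_1(\bar v)\to A(\bar u,\bar v)$, where $A$ is a fresh predicate;

(b) $H_0(\bar u),H_1(\bar v)\to E(u,u)$;

(c) $H_0(\bar u),H_1(\bar v),E(y,y'),E(z,z')\to y=z$.

In (a) no variable is marked, and in (b) the frontier is a single variable, so the constraints have the required forms. One of the graphs is not 3-colourable. Hence no body maps into $D$, and $D$ satisfies the constraint.

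It remains to show that $q$ is semantically acyclic. If $H_1$ is 3-colourable, then $q$ is equivalent to $K$. Otherwise there is a homomorphism $\gamma:H_0\to K$. Together with the identity on $\bar v$, it maps $H_0\cup H_1$ into $q$.

- In (a), $q\equiv_\Sigma q\cup\{A(\gamma(\bar u),\bar v)\}$. This CQ has a 1-decomposition with two bags, given by its $A$-atom and its $T$-atom.
- In (b), $q\equiv_\Sigma K\cup\{E(\gamma(u),\gamma(u))\}$, because $q$ implies the loop and $H_1$ maps to it. This CQ is acyclic.
- In (c), every variable of $q$ has an outgoing edge, so the egd equates them all. Thus $q\equiv_\Sigma\{E(c_1,c_1),T(c_1,c_1,c_1)\}$, which is acyclic. ∎

## 6. Further Advancements

The upper bounds in Theorems 5 and 9 carry over to three variants.

**Unions of CQs.** We argue as in [7, Section 8.1]. Delete, one at a time, disjuncts that are contained in another disjunct under $\Sigma$. Suppose that the remaining union is equivalent to a union of CQs of width at most $k$. By Lemma 1, each remaining disjunct $q$ satisfies $q\subseteq_\Sigma p\subseteq_\Sigma\hat q$ for some $p$ of width at most $k$ and some remaining disjunct $\hat q$. This forces $\hat q=q$. It therefore suffices to test each remaining disjunct separately.

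**Answer variables.** Width is sometimes measured on the quantified variables only, as in [5]. This variant reduces to ours by replacing the answer variables with fresh constants.

**Fractional hypertree width.** Here each bag must have a fractional cover of weight at most a rational $k\ge1$. Lemma 3 holds as before, adding the weights of atoms that become equal. In Lemma 4, take $G_i$ to be the support of a basic optimal fractional cover of $Z_i$. It has at most $|Z_i|$ atoms, so all size bounds are unchanged. Covers are checked by linear programming.

## 7. Conclusions

Under sticky sets and under frontier-guarded tgds, semantic acyclicity and semantic width have the same complexity as CQ containment. For sticky sets this follows from reformulations of polynomial size. This settles the first open problem of [7], and Theorem 14 answers the tractability question in the third.

Two questions remain open here: (i) whether evaluation is tractable under sticky or non-recursive sets of bounded arity; and (ii) how large an acyclic reformulation must be under frontier-guarded tgds with arbitrary heads.

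## Appendix

### Proof of Lemma 12

We combine treeification [3] with the usual type argument for guarded logic [14].

**Reduction to an atomic goal.** Label each answer variable with its own fresh unary predicate in both queries. Add the frontier-guarded tgd $q_2\to\mathrm{Goal}$, where $\mathrm{Goal}$ is a fresh nullary predicate. Containment holds iff $q_1$ and the tgds entail $\mathrm{Goal}$.

Next, add to $q_1$ and to each head an atom over a fresh predicate that contains all its variables. These predicates occur in no body, so entailment is unaffected. Every finite stage of the chase of $q_1$ is now acyclic. Indeed, $q_1$ forms one bag, and each step contributes the variables of its instantiated head as a new bag, attached to a bag containing the image of its guard.

**Reduction to guarded tgds.** Replace each tgd $\varphi\to\exists\bar z\,\psi$ by all tgds
$$\theta\varphi\cup s\to\exists\bar z\,\theta\psi$$
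with an acyclic body. Here $\theta$ identifies body variables or replaces them by constants, and $s$ has at most $b^2$ atoms and avoids $\bar z$. Only the current predicates and constants are used.

The new tgds are consequences of the old ones. Conversely, take a step $(\tau,\mu)$ of the old chase, and apply Lemma 4(c) to the current stage with $k=1$, $A=\mu(\varphi)$ and $Z=\mathrm{var}(A)$. This shows that a new tgd performs the same step. So entailment of $\mathrm{Goal}$ is preserved.

Root a join tree of each new body at its guard. For every non-root node, introduce an auxiliary atom over a fresh predicate, on the variables that the node shares with its parent. Derive it from the atom of the node and the auxiliary atoms of its children. At the root, derive the head in the same way. By the connectedness condition of join trees, these guarded tgds derive the head exactly when the acyclic body is satisfied.

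The resulting set $\Theta$ is guarded. It has $(d+2)^{\mathrm{poly}(b)}$ tgds, predicates and constants, and each tgd has size $\mathrm{poly}(b)$.

**Type elimination.** Let $a=\mathrm{poly}(b)$ bound the arities and the number of variables in $q_1$ and in each tgd. Fix a pool of $2a$ variables containing those of $q_1$. Atoms "over $X$" may also use the constants of $\Theta$ and $q_1$. A *type* is a pair $(X,A)$, where $X$ consists of at most $a$ pool variables and $A$ is a set of atoms over $X$ that omits $\mathrm{Goal}$.

Suppose that $\mu$ maps the body of a tgd into $A$. A *successor* for $\mu$ is a type $(X_1,A_1)$ such that:

- $A$ and $A_1$ have the same atoms over $X\cap X_1$; and
- the restriction of $\mu$ to the frontier extends to a homomorphism from the head to $A_1$.

Repeatedly delete every type for which some $\mu$ has no remaining successor. There are $2^{(d+2)^{\mathrm{poly}(b)}}$ types, so this runs within the stated time. We claim that $\mathrm{Goal}$ is not entailed iff some surviving type contains $q_1$.

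Suppose that $\mathrm{chase}(q_1,\Theta)$ omits $\mathrm{Goal}$. Consider the types obtained by restricting it to at most $a$ variables and renaming these into the pool. Each such type has all required successors within this family: keep the names of shared variables, and give unused pool names to the other variables of the head image. So none of these types is deleted, and one of them contains $q_1$.

Conversely, start from a surviving type that contains $q_1$, and unfold surviving successors into a tree. A child shares $X\cap X_1$ with its parent and receives fresh copies of its other variables. Let $M$ be the union of the atoms at all nodes.

Each variable occupies a connected subtree, and adjacent nodes agree on the atoms over their shared variables. Hence the atoms of $M$ over the variables of a node are exactly the atoms at that node. By guardedness, every homomorphism from a body to $M$ lands in a single node, and a child of that node satisfies the head. Thus $M$ is a model of $\Theta$ that contains $q_1$ and omits $\mathrm{Goal}$. ∎
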